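\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Optimal Stein operators for the generalized hyperbolic distribution and its convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In its polynomial form, Gaunt's second order Stein operator for the generalized hyperbolic (GH) distribution has cubic coefficients and is singular at the origin. We show that neither feature can be avoided at order two, and that both can be avoided at order three. We then determine how far his characterisation extends to the GH L\'evy process $(X_t)$ with parameters $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$. If $\lambda$ is neither a half-integer nor a negative rational with denominator between $2$ and $n$, then $X_n$ has a polynomial Stein operator of order $m$ and degree $d$ if and only if $m\ge2n$, $d\ge n+1$ and $m+d\ge4n+1$. For all $\lambda$ and $t>0$, we decide whether a polynomial Stein operator exists and, if so, find the least order and the least degree. Finally, the law of $X_t$ is characterised by a polynomial Stein operator if and only if $\lambda$ is a half-integer, or $t=1$, or $t=2$ and $\lambda<-1/2$.
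\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} 60E05; 60E10; 60G51; 34M03

\section{Introduction}

Stein's method \cite{stein,chen} compares a random variable $W$ with a target distribution by means of an identity that holds only for the target. For the $N(0,\sigma^2)$ distribution the identity is
\[
\E[\sigma^2f'(W)-Wf(W)]=0 .
\]
For other targets one usually replaces $\sigma^2D-x$, where $D=\dd/\dd x$, by an operator
\begin{equation}\label{poly}
\cS=a_m(x)D^m+\cdots+a_1(x)D+a_0(x),\qquad a_i\in\R[x],\quad a_m\ne0 .
\end{equation}
We call $m$ the \emph{order}, $\max_i\deg a_i$ the \emph{degree} and $a_m$ the \emph{leading coefficient} of $\cS$. In this paper, a \emph{(polynomial) Stein operator} for $W$ is an operator (\ref{poly}) such that $\E[\cS f(W)]=0$ for all $f\in C_c^\infty(\R)$. It \emph{characterises} the law of $W$ if it is a Stein operator for no other law. One would like a characterising operator of low order and low degree whose leading coefficient does not vanish inside the support.

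The generalized hyperbolic distribution $GH(\lambda,\alpha,\beta,\delta)$ of Barndorff-Nielsen \cite{bn} has density proportional to
\begin{equation}\label{density}
\e^{\beta x}(\delta^2+x^2)^{(\lambda-1/2)/2}K_{\lambda-1/2}\big(\alpha\sqrt{\delta^2+x^2}\big),\qquad x\in\R .
\end{equation}
Throughout, $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$, and the location parameter is set to zero. Gaunt \cite{gaunt} introduced a second order operator for this distribution whose coefficients have poles at $x=0$. Applying it to $x^2f(x)$, he obtained a polynomial version, which in terms of $\nabla=D+\beta$ reads
\begin{equation}\label{S11}
\cS_{1,1}=x(x^2+\delta^2)\nabla^2+\big((2\lambda+4)x^2+3\delta^2\big)\nabla+(4\lambda+2)x-\alpha^2x^3 .
\end{equation}
The leading coefficient vanishes at $x=0$, although the density is analytic there, and \cite{gaunt} singles out this singularity as an obstacle to applications. It is natural to ask whether a better operator exists.

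A second question concerns sums. The GH family is not closed under convolution, but its members are infinitely divisible \cite{bh}. Let $(X_t)_{t\ge0}$ be the L\'evy process with $X_1\sim GH(\lambda,\alpha,\beta,\delta)$, a standard model for financial returns \cite{ek}. Does the Stein characterisation of $X_1$ have a counterpart at other times? We answer both questions.

Theorem \ref{thmA} describes all Stein operators for $X_n$, the sum of $n$ independent copies of $X_1$. For $n=1$ it holds for every $\lambda$. For $n\ge2$ it assumes that $\lambda$ is neither a half-integer (an element of $\Z+\frac12$) nor a negative rational whose reduced denominator lies between $2$ and $n$. Under this assumption, an operator of order $m$ and degree $d$ exists if and only if
\begin{equation}\label{region}
m\ge2n,\qquad d\ge n+1,\qquad m+d\ge4n+1 .
\end{equation}
Moreover, an operator of order $m$ whose leading coefficient has no real zero exists if and only if $n$ is odd and $m\ge3n$. In particular, (\ref{S11}) has the least possible order, and at that order neither its degree nor its singularity can be improved. With one more derivative we obtain the characterising operator
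\begin{equation}\label{S10}
\cS_{1,0}=(x^2+\delta^2)\nabla^3+(2\lambda+1)x\nabla^2-\alpha^2x^2\nabla+\alpha^2x ,
\end{equation}
which has the least possible degree and no real singularity.

Theorem \ref{thmB} treats all $\lambda$ and $t>0$. A Stein operator for $X_t$ exists exactly when $t$ is an integer or $\lambda$ is a half-integer, and we compute the least order and the least degree in each of these cases.

Theorem \ref{thmC} shows that the characterisation itself usually fails. The law of $X_t$ is characterised by a Stein operator if and only if
\begin{equation}\label{tri}
\lambda\in\Z+\tfrac12,\qquad\text{or}\qquad t=1,\qquad\text{or}\qquad t=2\ \text{ and }\ \lambda<-\tfrac12 .
\end{equation}
At the remaining integer times there are other laws that satisfy \emph{every} polynomial Stein identity of $X_t$, and we find the dimension of the set of these laws. For $t=2$, one of them is an explicit mixture of GH distributions.

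Gaunt, Mijoule and Swan \cite{gms} raised the problem of proving that a Stein operator has minimal order, and gave a determinant test that applies to one degree at a time. They also noted that an operator of degree one passes to sums of independent copies with no increase in order, in contrast with (\ref{region}). Azmoodeh, Gasbarra and Gaunt \cite{agg1} observed by computation that, for Hermite polynomials of a normal variable, least order and least degree can be attained by different operators. In \cite{agg3} they described all Stein operators of the normal law and noted that the Gumbel and log-normal laws have none. Non-characterising operators are constructed in \cite{agg2,agg3} as common multiples of the operators of two different laws. The failure in Theorem \ref{thmC} is stronger, as no choice of operator repairs it. On the side of differential equations, the closest work is that of Marumo, Oaku and Takemura \cite{mot}, who bound from above the order of an equation for an $n$-fold convolution when the characteristic function solves a second order equation. Upper bounds for the exchange between order and degree are given in \cite{cjks}. The region (\ref{region}) is exact, so it includes the corresponding lower bounds.

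Our proofs work with the moment generating function. We use the symmetric power recursion of \cite{bmw} (see also \cite{mot}) and the index theorem for ordinary differential operators \cite{mal74}. We also use the idea of describing an ideal of differential operators by local conditions, for which see \cite{ch,tsai,bg}. To prove that an operator is characterising we discard the solutions that cannot be characteristic functions, as in \cite{agg2}. We do not estimate solutions of Stein equations, and we do not treat the limiting cases $\delta=0$ and $\alpha=|\beta|$.

Section 2 records the properties of the process that we need. Section 3 contains the three theorems and their proofs, followed by special cases and an application. Formulas for modified Bessel functions are gathered in the Appendix.

\section{The generalized hyperbolic L\'evy process}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $a_+=\max(a,0)$. A \emph{unit} at a point is a function that is holomorphic and non-zero there. On $\Omega=\C\setminus\{s\in\R:|s|\ge\alpha\}$, let
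\[
w=\delta\sqrt{\alpha^2-s^2},\qquad \phi(s)=w^{-\lambda}K_\lambda(w),\qquad \chi(s)=w^{-\lambda}I_\lambda(w),
\]
where $\re w>0$. Both functions are even in $s$, and $\chi$ is entire. The formula for the GH moment generating function (see \cite[Section 2]{gaunt}) and infinite divisibility give
\begin{equation}\label{mgf}
\E\,\e^{(s-\beta)X_t}=\big(\phi(s)/\phi(\beta)\big)^t,\qquad|\re s|<\alpha ,
\end{equation}
and $\phi$ has no zero in this strip. Put
\[
\partial=\frac{\dd}{\dd s},\qquad T=s^{-1}\partial,\qquad \vartheta=(s^2-\alpha^2)T=w\frac{\dd}{\dd w}.
\]
By (\ref{bessel}), $\phi$ and $\chi$ are linearly independent solutions of
\begin{equation}\label{ode}
\vartheta(\vartheta+2\lambda)y=w^2y .
\end{equation}
On the line $\ell=\{\beta+\ii u:u\in\R\}$ we have
\begin{equation}\label{online}
\re w^2=w(\beta)^2+\delta^2u^2,\qquad\text{and}\qquad w=\delta(u-\ii\beta)+O(1/u)\ \text{ as }u\to\infty .
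\end{equation}

\begin{lemma}\label{tails}
For $n\in\N$, the density of $X_n$ satisfies $p_n(x)\ge c(1+|x|)^{\lambda-1}\e^{-\alpha|x|+\beta x}$ for some $c>0$ and all $x\in\R$.
\end{lemma}

\begin{proof}
For $n=1$ this follows from (\ref{density}) and (\ref{Kasy}). For $n\ge2$, use $p_n(x)\ge\E[p_1(x-X_{n-1})\mathbf 1(|X_{n-1}|\le1)]$.
\end{proof}

\begin{lemma}\label{zeros}
Suppose that $\lambda$ is not a half-integer. Then $\phi'/\phi$ is transcendental over $\C(s)$. If also $t>0$ and $t\notin\N$, then $\phi^t$ satisfies no non-trivial homogeneous linear differential equation with polynomial coefficients.
\end{lemma}

\begin{proof}
By (\ref{cont}), $K_\lambda(\xi\e^{3\pi\ii/2})=2\cos(\pi\lambda)K_\lambda(\xi\e^{\pi\ii/2})-K_\lambda(\xi\e^{-\pi\ii/2})$. Hence (\ref{Kasy}) gives, as the integer $j$ tends to infinity,
\[
\sqrt{\frac{2(\xi+2\pi j)}{\pi}}\,K_\lambda\big((\xi+2\pi j)\e^{3\pi\ii/2}\big)\to2\cos(\pi\lambda)\e^{-\ii(\xi+\pi/4)}-\e^{\ii(\xi+\pi/4)},
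\]
locally uniformly in $\xi\in\C$. Since $\cos(\pi\lambda)\ne0$, the limit has a zero. By Hurwitz's theorem, $K_\lambda$ has an unbounded sequence of zeros on the Riemann surface of the logarithm, and they are simple by (\ref{bessel}). A path on that surface along which $w^2\ne\alpha^2\delta^2$ lifts to a path of the variable $s$ in $\C\setminus\{0,\pm\alpha\}$. So there are infinitely many points $c\in\C$ at which some analytic continuation of $\phi$ has a simple zero.

The continuation of $\phi'/\phi$ has a pole of residue $1$ at each such $c$. The branches of an algebraic function have only finitely many poles, which proves the first claim. Now suppose that $\Phi=\phi^t$ solves an equation as in the statement. Choose $c$, and a path to $c$, avoiding the finitely many singular points of the equation. Then $\Phi$ continues holomorphically to $c$, so the residue $t$ of $\Phi'/\Phi=t\phi'/\phi$ is an integer.
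\end{proof}

When $\lambda$ is a half-integer, put $k=|\lambda|-\frac12$ and let $B_k$ be the polynomial in (\ref{half}). Then $\phi=\sqrt{\pi/2}\,\phi_+$, where
\[
\phi_\pm=w^{-2\lambda_+}B_k(\pm w)\e^{\mp w}.
\]
Equation (\ref{ode}) is invariant under $w\mapsto-w$, so $\phi_+$ and $\phi_-$ form a basis of its solutions.

\begin{lemma}\label{halflem}
Let $k\in\N_0$.

(i) $B_k(w)B_k(-w)=N(s^2)$, where $N$ is a polynomial of degree $k$ with distinct roots and $N(\alpha^2)\ne0$.

(ii) The odd part of $B_k(w)\e^{-w}$ vanishes at $w=0$ to order exactly $2k+1$.

(iii) If $B_k(-w_0)=0$ for some $w_0>0$, then $B_k(-w)\ne0$ whenever $\re w>w_0$.
\end{lemma}

\begin{proof}
Take $\lambda=-k-\frac12$, so that $\phi_\pm=B_k(\pm w)\e^{\mp w}$.

(i) The Wronskian of $\phi_+$ and $\phi_-$ in the variable $w$ does not vanish for $w\neq0$, and $B_k(0)>0$. So the even polynomial $B_k(w)B_k(-w)$ has $2k$ distinct non-zero roots.

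(ii) By (\ref{ode}), the Taylor coefficients of $B_k(w)\e^{-w}$ satisfy $j(j-2k-1)y_j=y_{j-2}$, with $y_{-1}=0$. Thus $y_j=0$ for odd $j<2k+1$. If $y_{2k+1}$ were zero the function would be even, which it is not.

(iii) The function $f(w)=w^{-k}B_k(-w)\e^{w}$ solves $f''=(1+k(k+1)w^{-2})f$. Suppose that $f(w_0+v)=0$ with $\re v>0$. Put $w=w_0+\tau v$ and $g(\tau)=f(w)$ for $0\le\tau\le1$. Integration by parts gives
\[
\int_0^1|g'|^2\,\dd\tau+\int_0^1\big(v^2+k(k+1)(v/w)^2\big)|g|^2\,\dd\tau=0 .
\]
If $v$ is real, the left-hand side is positive. Otherwise $v$ and $v/w=(\tau+w_0/v)^{-1}$ lie in the same open quadrant, so the left-hand side has non-zero imaginary part. Either way we have a contradiction.
\end{proof}

\section{Stein operators for the generalized hyperbolic L\'evy process}

\subsection{From Stein operators to differential equations}

Let $\mathcal R=\C(s)[\partial]$ and $\mathcal W=\C[s][\partial]$ be the rings of differential operators with rational and with polynomial coefficients. For non-zero $P=\sum_jb_j(s)\partial^j\in\mathcal R$, let $\deg_\partial P$ be the largest $j$ with $b_j\ne0$, and put
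\[
\deg_sP=\max_j\deg b_j,\qquad \sigma_P(x)=\lim_{s\to\infty}s^{-\deg_sP}\sum_jb_j(s)x^j .
\]
Here the degree of a rational function is that of its numerator minus that of its denominator. Since $\partial b=b\partial+b'$ and $\deg b'<\deg b$, both $\deg_s$ and $\deg_\partial$ are additive under composition, and $\sigma_{PQ}=\sigma_P\sigma_Q$.

Write an operator (\ref{poly}) as $\cS=\sum c_{ij}x^j\nabla^i$ and define $\widehat\cS=\sum c_{ij}s^i\partial^j\in\mathcal W$. This map is one-to-one and reverses products. The order, degree and leading coefficient of $\cS$ are
\begin{equation}\label{dict}
\deg_s\widehat\cS,\qquad\deg_\partial\widehat\cS\qquad\text{and}\qquad\sigma_{\widehat\cS},
\end{equation}
respectively. For a random variable $W$ with law $\mu$, let $M_W(s)=\E\,\e^{(s-\beta)W}$. This function is bounded and continuous on $\ell$. The operator $\cS$ is a Stein operator for $W$ exactly when the tempered distribution $\sum c_{ij}(\beta-D)^i(x^j\mu)$ vanishes. On taking Fourier transforms (compare \cite[Proposition 3.1]{agg3}), this becomes
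\begin{equation}\label{fourier}
\widehat\cS M_W=0\quad\text{on $\ell$, in the sense of distributions.}
\end{equation}
By (\ref{mgf}), the Stein operators for $X_t$ therefore correspond to the non-zero $P\in\mathcal W$ with real coefficients such that $P\phi^t=0$. Allowing complex coefficients does not change the least order or degree, because $\phi^t$ is real on $(-\alpha,\alpha)$ and we can take real and imaginary parts.

A non-zero $L\in\mathcal R$ with $L\phi^t=0$ and least $\deg_\partial$ will be called a \emph{minimal operator} of $\phi^t$. By division with remainder, the operators in $\mathcal R$ that annihilate $\phi^t$ are then the products $QL$ with $Q\in\mathcal R$.

Let $\cO_c$ be the ring of germs of holomorphic functions at $c\in\C$, and let $h_c(P)$ be the dimension of $\{y\in\cO_c:Py=0\}$. We use three standard facts.

\begin{itemize}
\item[(F1)] The coefficients of $P\in\mathcal R$ have no pole at $c$ if and only if $P\cO_c\subset\cO_c$. The same holds with formal power series in place of $\cO_c$. To see this, apply $P$ to $1,s,s^2,\ldots$ in turn.
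\item[(F2)] (Index theorem \cite{mal74}.) If $P=\sum_{j=0}^rb_j\partial^j$ with $b_j\in\cO_c$ and $b_r\ne0$, then
\[
h_c(P)-\dim(\cO_c/P\cO_c)=r-\ord_cb_r .
\]
\item[(F3)] If the solutions of $P$ near $c$ have a basis $(s-c)^{e_j}u_j$, with units $u_j$ and distinct real exponents $e_j$, then $h_c(P)$ is the number of $e_j$ in $\N_0$. Indeed, a non-trivial combination of the other basis elements is asymptotic to a non-zero multiple of $(s-c)^e$ with $e\notin\N_0$.
\end{itemize}

\subsection{All Stein operators at integer times}

Fix $n\in\N$. Following \cite{bmw}, define $L_0=1$, $L_1=\vartheta$ and
\begin{equation}\label{rec}
L_{j+1}=(\vartheta+2j\lambda)L_j-j(n-j+1)w^2L_{j-1},\qquad1\le j\le n .
\end{equation}
Set
\[
\Lambda_n=(s^2-\alpha^2)^{-1}L_{n+1},\qquad \Pi_n(x)=\prod_{j=0}^n\big(x-\ii(n-2j)\delta\big)\in\R[x].
\]
Let $\rho_n(\lambda)=\lfloor n/b\rfloor$ if $\lambda$ is a negative rational with reduced denominator $b\ge2$, and let $\rho_n(\lambda)=0$ otherwise. Note that $\rho_1(\lambda)=0$ for all $\lambda$.

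\begin{theorem}\label{thmA}
Suppose that $n=1$, or that $\lambda$ is not a half-integer and $\rho_n(\lambda)=0$. Then the formula
\[
\widehat\cS_{n,l}=T^l\,s^{2n+1}\Lambda_n,\qquad 0\le l\le n,
\]
defines a Stein operator $\cS_{n,l}$ for $X_n$ of order $3n-l$ and degree $n+1+l$. Moreover:

(i) Every Stein operator for $X_n$ has the form $\sum_{l=0}^n\cS_{n,l}\mathcal P_l$, where the $\mathcal P_l$ are differential operators with real polynomial coefficients. Those of order $2n$ are the operators $f\mapsto\cS_{n,n}(qf)$ with $0\ne q\in\R[x]$.

(ii) A Stein operator for $X_n$ of order $m$ and degree $d$ exists if and only if (\ref{region}) holds.

(iii) For $m\ge2n$, the leading coefficients of the Stein operators for $X_n$ of order $m$ are exactly the non-zero multiples in $\R[x]$ of $x^{(3n-m)_+}\Pi_n(x)$. In particular, they all vanish at $x=0$ unless $n$ is odd and $m\ge3n$, in which case one of them has no real zero.
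\end{theorem}

The proof rests on two lemmas about $\Lambda_n$.

\begin{lemma}\label{sym}
Let $\lambda\in\R$ and $n\in\N$.

(i) The functions $\phi^{n-j}\chi^j$, $0\le j\le n$, form a basis of solutions of $\Lambda_n$. If $n=1$ or $\lambda$ is not a half-integer, then $\Lambda_n$ is a minimal operator of $\phi^n$.

(ii) $\Lambda_n=\sum_{j=0}^{n+1}b_j(s^2)T^j$ for real polynomials $b_j$, with $b_{n+1}(s^2)=(s^2-\alpha^2)^n$. In particular, $s^{2n+1}\Lambda_n\in\mathcal W$.

(iii) $\deg_s\Lambda_n=n-1$ and $\sigma_{\Lambda_n}=\Pi_n$.

(iv) $h_c(\Lambda_n)=n+1$ for $c\ne\pm\alpha$, and $h_{\pm\alpha}(\Lambda_n)=1+\rho_n(\lambda)$.
\end{lemma}

\begin{proof}
(i) Let $y$ solve (\ref{ode}). Put $y_j=\frac{n!}{(n-j)!}y^{n-j}(\vartheta y)^j$ for $0\le j\le n$, and $y_{-1}=y_{n+1}=0$. Then $\vartheta y_j=y_{j+1}+j(n-j+1)w^2y_{j-1}-2j\lambda y_j$, so $L_jy^n=y_j$ by induction. Take $y=\phi+a\chi$ and expand $L_{n+1}y^n=0$ in powers of $a$. This shows that each $\phi^{n-j}\chi^j$ is a solution. These functions are independent because $\chi/\phi$ is not constant.

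Any $P\in\mathcal R$ with $\deg_\partial P\le n$ equals $\sum_{j=0}^nr_jL_j$ with $r_j\in\C(s)$, and then
\[
P\phi^n=\phi^n\sum_{j=0}^n\frac{n!}{(n-j)!}\,r_j\,(\vartheta\phi/\phi)^j .
\]
If $\lambda$ is not a half-integer, Lemma \ref{zeros} shows that this vanishes only for $P=0$. If $n=1$ and $\lambda$ is a half-integer, it suffices to know that $\phi'/\phi\notin\C(s)$. This holds because continuation round $s=\alpha$ turns $\phi_+$ into $\pm\phi_-$.

(ii) Since $Ts^2=s^2T+2$, the operators $\sum_jb_j(s^2)T^j$ with real polynomials $b_j$ form a ring $\mathcal V$. Both $\vartheta$ and $w^2$ lie in $(s^2-\alpha^2)\mathcal V$, and so by (\ref{rec}) does every $L_j$ with $j\ge1$. The coefficient of $T^j$ in $L_j$ is $(s^2-\alpha^2)^j$. Finally, $s^{2j-1}T^j\in\mathcal W$ for $j\ge1$.

(iii) By induction, $\deg_sL_j=j$, and $\pi_j=\sigma_{L_j}$ is the monic polynomial of degree $j$ given by $\pi_0=1$, $\pi_1=x$ and $\pi_{j+1}=x\pi_j+j(n-j+1)\delta^2\pi_{j-1}$. Repeat the first computation in (i) with $\partial,0,-\delta^2$ in place of $\vartheta,\lambda,w^2$. It shows that $\pi_{n+1}(\partial)$ annihilates $(\e^{\ii\delta s}+a\e^{-\ii\delta s})^n$ for all $a$. Hence $\pi_{n+1}=\Pi_n$.

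(iv) Every solution of (\ref{ode}) is holomorphic in $s$ near any $c\ne\pm\alpha$, which gives the first claim. At $c=\pm\alpha$, $z=w^2$ is a local coordinate. If $\lambda\notin\Z$, then by (\ref{Iser}) the solutions $w^{-\lambda}I_\lambda(w)$ and $w^{-\lambda}I_{-\lambda}(w)$ of (\ref{ode}) are a unit and $z^{-\lambda}$ times a unit. So (F3) applies to $\Lambda_n$ with exponents $-j\lambda$, $0\le j\le n$, of which $1+\rho_n(\lambda)$ lie in $\N_0$. If $\lambda\in\Z$, then by (\ref{Klog}) $\phi$ differs from $\pm\frac12\chi\log z$ by a meromorphic function. A solution of $\Lambda_n$ that is not a multiple of $\chi^n$ is then a non-constant polynomial in $\log z$ with meromorphic coefficients, and so is not single-valued. Thus $h_c(\Lambda_n)=1$.
\end{proof}

By parts (i) and (ii), $\cS_{n,0}$ is a Stein operator for $X_n$ for every $\lambda$. Now let
\[
E=\{-2n-1,-2n+1,\ldots,-3,-1\}\cup\N_0,
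\]
and let $\mathcal J$ be the set of $Q\in\mathcal W$ that map the function $s^e$ to a polynomial for every $e\in E$. This is a left ideal of $\mathcal W$ that does not depend on the parameters of the distribution.

\begin{lemma}\label{ideal}
Suppose that $\rho_n(\lambda)=0$, and let $Q\in\mathcal R$. Then $Q\Lambda_n\in\mathcal W$ if and only if $Q\in\mathcal J$.
\end{lemma}

\begin{proof}
Let $c\ne0$. The coefficients of $\Lambda_n$ are holomorphic at $c$, and that of $\partial^{n+1}$ is $(s^2-\alpha^2)^ns^{-n-1}$. By (F2) and Lemma \ref{sym}(iv), $\Lambda_n\cO_c=\cO_c$. By (F1), $Q\Lambda_n$ has no pole at $c$ if and only if $Q$ has none.

At the origin we use formal series. By Lemma \ref{sym}(ii), $\Lambda_n$ maps even power series to even power series, and maps odd power series to odd Laurent series with a pole of order at most $2n+1$. So all exponents that occur in $\Lambda_n\C[[s]]$ lie in $E$. Conversely, let $e\in E$ and $j=e+2n+2\ge1$. Then
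\[
\Lambda_ns^j=(-\alpha^2)^n\,j(j-2)\cdots(j-2n)\,s^e+\text{higher powers},
\]
and the displayed coefficient is non-zero because $j$ is odd or exceeds $2n$. Solving for one coefficient at a time, we see that $\Lambda_n\C[[s]]$ consists of all formal series with exponents in $E$. By (F1), $Q\Lambda_n$ has no pole at $0$ if and only if neither $Q$ nor any of the functions $Qs^{-1},Qs^{-3},\ldots,Qs^{-2n-1}$ has a pole at $0$. The lemma follows.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thmA}.} We construct a basis of $\mathcal J$. Say that $Q\in\mathcal W$ has \emph{type} $(i,j)$ if $Q=\sum_{r\ge0}c_rs^{i-r}\partial^{j-r}$ with $c_0\ne0$. Such an operator satisfies $Qs^e=b(e)s^{e+i-j}$, where $b$ is a polynomial of degree exactly $j$. Split an element of $\mathcal J$ into parts by grouping its monomials $s^i\partial^j$ according to the value of $i-j$. Different parts send $s^e$ to multiples of different powers, so each part lies in $\mathcal J$. We claim that $\mathcal J$ has an element of type $(i,j)$ if and only if
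\begin{equation}\label{ij}
i\ge n+1,\qquad j\ge0,\qquad i+j\ge2n+1 .
\end{equation}

\emph{Necessity.} List $E$ as $e_0<e_1<\cdots$, so that $e_j=2j-2n-1$ for $j\le n$ and $e_j=j-n-1$ for $j\ge n$. If $Q\in\mathcal J$ has type $(i,j)$, then $b(e)=0$ for every $e\in E$ with $e<j-i$. As $b$ has at most $j$ roots, $e_j\ge j-i$. That is, $i\ge\max(2n+1-j,\,n+1)$.

\emph{Sufficiency.} For $0\le l\le n$, let $Q_l=T^ls^{2n+1}$. If $e\in E$, then $2n+1+e$ is an even non-negative integer or is at least $2n+1$. In both cases $Q_ls^e$ is a polynomial. Taking $e\in\N_0$ shows that $Q_l\in\mathcal W$, so $Q_l\in\mathcal J$. Its type is $(2n+1-l,l)$. Given $(i,j)$ satisfying (\ref{ij}), put $l=\min(j,n)$. Then
\[
Q_{i,j}=s^{\,i-(2n+1-l)}\,\partial^{\,j-l}\,Q_l
\]
lies in $\mathcal J$ and has type $(i,j)$. This proves the claim.

Subtracting a suitable multiple of $Q_{i,j}$ from an element of $\mathcal J$ of type $(i,j)$ leaves zero or an element of type $(i-r,j-r)$ with $r\ge1$. Hence the $Q_{i,j}$ form a basis of $\mathcal J$. By Lemmas \ref{sym}(i) and \ref{ideal}, the operators $Q_{i,j}\Lambda_n$, which have real coefficients, form a basis of $\{P\in\mathcal W:P\phi^n=0\}$. So the Stein operators for $X_n$ are given by
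\[
\widehat\cS=\sum c_{ij}Q_{i,j}\Lambda_n ,
\]
where the sum is finite, $(i,j)$ satisfies (\ref{ij}), and the $c_{ij}$ are real and not all zero. Let $i^*$ and $j^*$ be the largest values of $i$ and of $j$ that occur. By (\ref{dict}) and Lemma \ref{sym}(iii), $\cS$ has order $m=i^*+n-1$, degree $d=j^*+n+1$ and leading coefficient $\Pi_n(x)\sum_jc_{i^*j}x^j$.

The pair $(i^*,j^*)$ satisfies (\ref{ij}), every such pair occurs, and (\ref{ij}) translates into (\ref{region}). This gives (ii). For $i=m-n+1$, the admissible values of $j$ are those with $j\ge(3n-m)_+$. This gives (iii), since $\Pi_n(0)=0$ for even $n$ and $\Pi_n$ has no real zero for odd $n$. Finally, $Q_l\Lambda_n=\widehat\cS_{n,l}$, and $Q_{i,j}\Lambda_n$ corresponds to $\cS_{n,l}\,x^{j-l}\nabla^{i-(2n+1-l)}$. When $m=2n$, only $i=n+1$ and $l=n$ occur. This gives (i). \hfill$\square$

\subsection{The least order and the least degree}

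For the values of $\lambda$ excluded from Theorem \ref{thmA} we do not determine all attainable pairs $(m,d)$. The two separate minima can be found in every case.

\begin{theorem}\label{thmB}
Let $t>0$.

(i) If $\lambda$ is not a half-integer and $t\notin\N$, then $X_t$ has no polynomial Stein operator.

(ii) If $\lambda$ is not a half-integer and $t=n\in\N$, then the least degree of a Stein operator for $X_t$ is $n+1$ and the least order is $2n-2\rho_n(\lambda)$.

(iii) If $|\lambda|=k+\frac12$ with $k\in\N_0$, then the least degree is $2$ and the least order is $m'+m''$. Here $m'=2$ if $\lambda<0$ or $\lambda(1-t)\in\N_0$, and $m'=4$ otherwise, while
\[
m''=\begin{cases}
0,&t\in\N,\\
2k,&t\notin\N,\ B_k(-\alpha\delta)\ne0,\\
2k-1,&2t\notin\N,\ B_k(-\alpha\delta)=0,\\
2k-2,&t\notin\N,\ 2t\in\N,\ B_k(-\alpha\delta)=0 .
\end{cases}
\]
\end{theorem}

The next lemma is a form of the classical formula for the rank of a Fourier transform (see \cite{mal91}, and compare \cite[Theorem 9]{cjks}). We include a direct proof. By Fuchs's theorem \cite{ince}, its assumption on the poles holds whenever, near each $c\in\C$, the solutions of $L$ are bounded in sectors by a power of $|s-c|^{-1}$.

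\begin{lemma}\label{rank}
Let $L=\partial^r+\sum_{j<r}b_j\partial^j\in\mathcal R$, where each $b_j$ is bounded at infinity and has poles of order at most $r-j$. Then the least value of $\deg_sP$ over non-zero $P\in\mathcal W\cap\mathcal RL$ is
\[
m_0=\sum_{c\in\C}\big(r-h_c(L)\big).
\]
\end{lemma}

\begin{proof}
Let $P\in\mathcal W\cap\mathcal RL$ be non-zero, and let $b$ be the coefficient of its highest derivative. Consider the solutions of $P$ on a small slit disc centred at $c$. By (F2), those that extend holomorphically to $c$ form a subspace of codimension at most $\ord_cb$. Intersecting with the solutions of $L$ gives $r-h_c(L)\le\ord_cb$. Hence $m_0\le\deg b\le\deg_sP$.

For the converse, let $\Sigma$ be the set of poles of the $b_j$. Choose $a\in\N$ so large that, for each $c\in\Sigma$, no non-zero solution of $L$ lies in $(s-c)^{a+r}\cO_c$. Put $q=\prod_{c\in\Sigma}(s-c)^a$. For $c\in\Sigma$, consider the linear map that sends $y\in\cO_c$ to the principal part of $q^{-1}Ly$ at $c$. It vanishes on $(s-c)^{a+r}\cO_c$ and on the holomorphic solutions of $L$, so its image has dimension at most $a+r-h_c(L)$. Choose bases of these images and list them together as $v_1,\ldots,v_K$. Then $K\le\deg q+m_0$, and each $v_l$ has a single pole $c_l$.

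For $0\le i\le K$, the principal part of $s^iv_l$ equals $A_{li}(\partial)(s-c_l)^{-1}$ for some polynomial $A_{li}$. The $K$ homogeneous equations $\sum_{i=0}^KR_iA_{li}=0$ have a non-zero solution in $K+1$ polynomials $R_0,\ldots,R_K$. The operator $R=\sum_iR_i(\partial)s^i\in\mathcal W$ is non-zero, has $\deg_sR\le K$, and maps every $v_l$ to a polynomial. Therefore $P=Rq^{-1}L$ maps $\cO_c$ into itself for every $c\in\C$. By (F1), $P\in\mathcal W$, and $\deg_sP\le K-\deg q\le m_0$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thmB}.} Part (i) follows from Lemma \ref{zeros}. In the other cases the least degree is $\deg_\partial$ of a minimal operator of $\phi^t$, since denominators can be cleared.

(ii) Divide $\Lambda_n$ by the coefficient $(s^2-\alpha^2)^ns^{-n-1}$ of $\partial^{n+1}$. By Lemma \ref{sym}(iii) the resulting coefficients are bounded at infinity. The solutions have at most power growth at each finite point. So Lemma \ref{rank} applies, and Lemma \ref{sym}(iv) gives $m_0=2(n-\rho_n(\lambda))$.

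(iii) Let $\Phi_\pm=\phi_\pm^t$, with any local choice of branches. Their logarithmic derivatives in $s$ are
\[
g_\pm=\frac{t\delta^2s}{w}\bigg(\frac{2\lambda_+}{w}\mp\frac{B_k'(\pm w)}{B_k(\pm w)}\pm1\bigg).
\]
These are rational in $s$ and $w$ and are exchanged by $w\mapsto-w$. They are holomorphic at $s=\infty$, with different values there. The monic second order operator with solutions $\Phi_\pm$ is
\begin{equation}\label{Lhalf}
L=\bigg(\partial-g_--\frac{g_+'-g_-'}{g_+-g_-}\bigg)(\partial-g_+).
\end{equation}
By uniqueness it is unchanged when $g_+$ and $g_-$ are exchanged, so $L\in\mathcal R$. It is a minimal operator of $\phi^t$ because $g_+\notin\C(s)$. Its coefficients are bounded at infinity and its solutions have at most power growth at finite points, so Lemma \ref{rank} applies. Both solutions are holomorphic away from $\pm\alpha$ and the zeros of $N(s^2)$. It remains to compute $2-h_c(L)$ at these points.

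At $c=\pm\alpha$, use the coordinate $z=w^2$. Up to constants, $\Phi_\pm=z^{-\lambda_+t}G(\pm w)$, where $G(w)=(B_k(w)\e^{-w})^t$ is a unit at $w=0$. By Lemma \ref{halflem}(ii), $G(w)-G(-w)$ vanishes to order exactly $2k+1$. Passing to the even and odd parts of $G$, we can apply (F3) with the exponents $-\lambda_+t$ and $|\lambda|-\lambda_+t$. If $\lambda<0$, exactly one of them lies in $\N_0$. If $\lambda>0$, the first is negative and the second is $\lambda(1-t)$. So the two points together contribute $m'$.

At a zero $c\ne0$ of $N(s^2)$, Lemma \ref{halflem}(i) shows that one of $\phi_\pm$ is a unit and the other has a simple zero. The exponents are $0$ and $t$, so the point contributes $0$ if $t\in\N$ and $1$ otherwise. As $B_k$ has positive coefficients, $N(0)=0$ if and only if $B_k(-\alpha\delta)=0$. If $N(0)\ne0$, there are $2k$ such points. If $N(0)=0$, there are $2k-2$, and there is also the point $c=0$, with exponents $0$ and $2t$. The total contribution is $m''$. \hfill$\square$

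\subsection{When is there a Stein characterisation?}

Let $\mathcal C_n$ be the convex set of laws for which every Stein operator for $X_n$ is also a Stein operator. Its dimension means the dimension of its affine hull.

\begin{theorem}\label{thmC}
(i) If $\lambda$ is a half-integer, then for every $t>0$ the law of $X_t$ is characterised by a Stein operator of degree two.

(ii) If $\lambda$ is not a half-integer and $n\in\N$, then $\mathcal C_n$ is the set of laws that have $\cS_{n,0}$ as a Stein operator. Its dimension is
\[
\kappa=\begin{cases}\lfloor n/2\rfloor,&\lambda>-1/2,\\ \lfloor(n-1)/2\rfloor,&\lambda<-1/2 .\end{cases}
\]

Consequently, for $t>0$, the law of $X_t$ is characterised by a polynomial Stein operator if and only if (\ref{tri}) holds.
\end{theorem}

The first of the following lemmas lets us avoid any moment assumption on the competing laws. The other two construct these laws.

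\begin{lemma}\label{analytic}
Let $\cS$ be a Stein operator for $W$. Suppose that the coefficient of the highest derivative in $\widehat\cS$ is non-zero at $s=\beta$, or that $\beta=0$ and all solutions of $\widehat\cS$ are holomorphic and even near $0$. Then $M_W$ is finite and holomorphic in a vertical strip containing $\ell$.
\end{lemma}

\begin{proof}
Let $\psi(u)=M_W(\beta+\ii u)$ be the characteristic function of $W$. On an interval of $\ell$ where the highest coefficient does not vanish, a distributional solution of (\ref{fourier}) is an analytic solution. So in the first case $\psi$ is analytic at $0$. In the second case, $\psi(u)=y(\ii u)$ for small $u>0$, with $y$ even and holomorphic near $0$. Since $\re\psi$ is even and continuous, $\re\psi(u)=\re y(\ii u)$ for all small real $u$.

In both cases $\re\psi$ is analytic at $0$. It is the characteristic function of $W$ multiplied by an independent symmetric sign. Hence $\E\,\e^{\epsilon|W|}<\infty$ for some $\epsilon>0$ \cite[Chapter 7]{lukacs}, and the lemma follows.
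\end{proof}

\begin{lemma}\label{mixture}
Let $\lambda>-1/2$, and write $r(\tau)=2\sin(\tau/2)$. Let $\Theta$ have density on $(0,\pi)$ proportional to
\[
r(\tau)^{-\lambda}K_\lambda\big(r(\tau)\delta\sqrt{\alpha^2-\beta^2}\big)\sin^{2\lambda}\tau ,
\]
and, given $\Theta$, let $Y\sim GH(\lambda,\alpha,\beta,r(\Theta)\delta)$. Then $M_Y$ is a positive multiple of $\phi\chi$.
\end{lemma}

\begin{proof}
By (\ref{gegen}) the displayed function is integrable. Let $s\in(-\alpha,\alpha)$, and apply (\ref{mgf}) with $t=1$ and with $r(\tau)\delta$ in place of $\delta$. It shows that $M_Y(s)$ is a constant multiple of $\int_0^\pi(r(\tau)w)^{-\lambda}K_\lambda(r(\tau)w)\sin^{2\lambda}\tau\,\dd\tau$. By (\ref{gegen}) this is a positive multiple of $\phi(s)\chi(s)$. The identity extends to $|\re s|<\alpha$ by analyticity.
\end{proof}

\begin{lemma}\label{perturb}
Let $\lambda<0$, and let $j$ be an integer with $1\le j<n/2$. For all small $\epsilon>0$, there is a random variable $W$ such that $M_W$ is a positive multiple of $\phi^n+\epsilon\phi^{n-j}\chi^j$.
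\end{lemma}

\begin{proof}
Put $\nu=-\lambda>0$ and $F=\phi^{n-j}\chi^j$. Below, $C$ denotes various constants. Both $\phi$ and $\chi$ are bounded near $w=0$. For fixed $\im\zeta$, the quantity $2(\re\sqrt\zeta)^2=|\zeta|+\re\zeta$ is non-decreasing in $\re\zeta$. Comparing $\zeta=\alpha^2-s^2$ with $\zeta=-s^2$ gives $\re w\ge\delta|\im s|$. Since $n-2j\ge1$, it follows from (\ref{Kasy}) and (\ref{Ibound}) that
\begin{equation}\label{Fbound}
|F(s)|\le C(1+|s|)^C\e^{-\delta|\im s|},\qquad s\in\Omega .
\end{equation}
As $F(\ii u)$ is real and even in $u$, the function
\[
g(x)=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}\e^{-sx}F(s)\,\dd s
\]
is real, even and bounded. For $x>0$, (\ref{Fbound}) allows us to rotate the two halves of the contour onto the positive real axis:
\[
g(x)=\frac1{2\pi\ii}\int_\alpha^\infty\e^{-sx}\big(F(s+\ii0)-F(s-\ii0)\big)\,\dd s .
\]
On the cut, $w$ is purely imaginary and $\chi$ has no jump. By (\ref{cont}), the jump of $\phi=w^\nu K_\nu(w)$ has modulus $\pi|w^\nu I_\nu(w)|$, which is at most $C|w|^{2\nu}$ by (\ref{Iser}) and (\ref{Ibound}). So the jump of $F$ is at most $C(s-\alpha)^\nu(1+s)^C$ in modulus. Integrating, we find that $|g(x)|\le Cx^{-\nu-1}\e^{-\alpha x}$ for $x\ge1$.

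Lemma \ref{tails} now gives $|\e^{\beta x}g(x)|\le Cp_n(x)$ on $\R$. For small $\epsilon$, the function $\phi(\beta)^np_n(x)+\epsilon\,\e^{\beta x}g(x)$ is therefore positive and integrable. Let $W$ have density proportional to it. By Fourier inversion and analytic continuation, $\int_\R\e^{sx}g(x)\,\dd x=F(s)$ for $|\re s|<\alpha$, so $M_W$ has the required form.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thmC}.} (i) Let $L$ be the operator (\ref{Lhalf}). Its coefficients are real, because it is the unique monic minimal operator of a real function. Let $q$ be their monic least common denominator, and define $\cS$ by $\widehat\cS=qL$. The zeros of $q$ lie among $0$, $\pm\alpha$ and the zeros of $N(s^2)$, since elsewhere $\Phi_\pm$ are holomorphic with non-zero Wronskian
\[
t(\phi_+\phi_-)^{t-1}(\phi_+\phi_-'-\phi_+'\phi_-).
\]
Recall that $\phi_+$ has no zero on $\ell$.

Suppose that $\cS$ is a Stein operator for $W$. We claim that $M_W(\beta+\ii u)$ is analytic for $u>0$. If $\phi_-(\beta)\ne0$, this follows from Lemma \ref{analytic}, whose first alternative applies when $\beta\ne0$ and whose second applies when $\beta=0$. If $\phi_-(\beta)=0$, then $B_k(-w(\beta))=0$. By (\ref{online}), $\re w>w(\beta)$ for $u>0$. So Lemma \ref{halflem}(iii) shows that $q(\beta+\ii u)\ne0$ for $u>0$, and the claim follows from (\ref{fourier}).

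For large $u$ we have $M_W=a\Phi_++b\Phi_-$ with constants $a$ and $b$. By (\ref{online}), $\Phi_+\to0$ and $|\Phi_-|\to\infty$ as $u\to\infty$. Since $M_W$ is bounded, $b=0$. By analyticity, $M_W$ is a constant multiple of $\phi^t$ for all $u>0$. Letting $u\downarrow0$ identifies the constant, and complex conjugation gives $M_W=M_{X_t}$ on all of $\ell$. So $W$ has the law of $X_t$.

(ii) \emph{Upper bound.} Suppose that $\cS_{n,0}$ is a Stein operator for $W$. The highest coefficient of $\widehat\cS_{n,0}$ is $s^n(s^2-\alpha^2)^n$, and its solutions are even and holomorphic near $0$. So Lemma \ref{analytic} applies, and Lemma \ref{sym}(i) gives
\begin{equation}\label{MW}
M_W=\sum_{j=0}^nc_j\phi^{n-j}\chi^j
\end{equation}
near $\ell$. The $c_j$ are real, since $M_W$, $\phi$ and $\chi$ are real for real $s$ near $\beta$. Every Stein operator for $X_n$ corresponds to a left multiple of $\Lambda_n$, which annihilates (\ref{MW}). Thus the law of $W$ lies in $\mathcal C_n$, and the first assertion of (ii) follows.

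By (\ref{online}), (\ref{Kasy}) and (\ref{Iasy}), at $s=\beta+\ii u$,
\[
|\phi^{n-j}\chi^j|\asymp u^{-n(\lambda+1/2)}\e^{(2j-n)\delta u},\qquad u\to\infty .
\]
The last non-zero term of (\ref{MW}) therefore dominates the others, and must be bounded. Its index satisfies $j<n/2$, or $j=n/2$ with $\lambda>-1/2$. That is, $c_j=0$ for $j>\kappa$. As $M_W(\beta)=1$, we obtain $\dim\mathcal C_n\le\kappa$.

\emph{Lower bound.} Suppose that $\lambda>-1/2$ and $0\le j\le\kappa$. Add to $X_{n-2j}$ the sum of $j$ copies of the variable $Y$ of Lemma \ref{mixture}, all summands being independent. The resulting variable $W$ has $M_W$ proportional to $\phi^{n-j}\chi^j$. If $\lambda<-1/2$, take instead $X_n$ and the variables of Lemma \ref{perturb} for $1\le j\le\kappa$. In each case we obtain $\kappa+1$ linearly independent laws of the form (\ref{MW}). They belong to $\mathcal C_n$, so $\dim\mathcal C_n=\kappa$.

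Finally, $\kappa=0$ exactly when $n=1$, or $n=2$ and $\lambda<-1/2$. Together with (i) and Theorem \ref{thmB}(i), this gives the last assertion. \hfill$\square$

\begin{remark}
The failure is not caused by our choice of test functions. By Lemma \ref{analytic}, the laws in $\mathcal C_n$ in part (ii) have exponential moments. A cut-off argument then extends their Stein identities to all smooth $f$ whose derivatives have polynomial growth, and in particular to polynomials and to $\e^{\ii ux}$.
\end{remark}

\subsection{Special cases}

\noindent{\bf The GH distribution.} For $n=1$ we have $\Lambda_1=(s^2-\alpha^2)T^2+2(\lambda+1)T+\delta^2$, so
\[
s^3\Lambda_1=s^3(\partial^2+\delta^2)+(2\lambda+1)s^2\partial-\alpha^2s\partial^2+\alpha^2\partial .
\]
This corresponds to (\ref{S10}), and $Ts^3\Lambda_1$ corresponds to Gaunt's operator (\ref{S11}). By Theorem \ref{thmA}, these two operators generate all the others, and every second order Stein operator is $f\mapsto\cS_{1,1}(qf)$ for a polynomial $q$. The operator (\ref{S10}) is characterising for every $\lambda$. Indeed, the derivation of (\ref{MW}) and the estimate that follows it are valid for all $\lambda$, and for $n=1$ they force $c_1=0$.

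\vspace{2mm}

\noindent{\bf The sum of two GH variables.} For $n=2$, the recursion (\ref{rec}) gives
\begin{align*}
\cS_{2,0}&=x(x^2+4\delta^2)\nabla^6+(2\lambda+1)(3x^2+4\delta^2)\nabla^5\\
&\quad+\big[\big((2\lambda+1)(4\lambda+1)-4\alpha^2\delta^2\big)x-2\alpha^2x^3\big]\nabla^4-6\lambda\alpha^2x^2\nabla^3\\
&\quad+(\alpha^4x^3+6\lambda\alpha^2x)\nabla^2-3\alpha^4x^2\nabla+3\alpha^4x .
\end{align*}
If $\lambda$ is not a half-integer, the optimal pairs $(m,d)$ are $(6,3)$, $(5,4)$ and $(4,5)$, and every Stein operator is singular at $x=0$. If in addition $\lambda>-1/2$, no Stein operator for $X_2$ distinguishes it from the mixture $Y$ of Lemma \ref{mixture}.

\vspace{2mm}

\noindent{\bf Hyperbolic L\'evy motion.} The model of \cite{ek} has $\lambda=1$. It has Stein operators only at integer times, (\ref{region}) holds for every $n$, and a characterising operator exists only at time $1$.

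\vspace{2mm}

\noindent{\bf Second order operators.} Since $B_0=1$ and $B_1(w)=1+w$, Theorem \ref{thmB} shows that $X_t$ has a second order Stein operator in exactly the following cases: $t=1$; $\lambda=-1/2$ (the normal-inverse Gaussian process); $\lambda$ a negative half-integer and $t\in\N$; and $\lambda=-3/2$, $\alpha\delta=1$, $2t\in\N$.

\subsection{An application of Theorem \ref{thmC}}

A Stein identity can be supplemented with moment conditions to give a characterisation; see \cite[Proposition 3.2]{gms}. The proof of Theorem \ref{thmC} shows which moments suffice here.

\begin{corollary}
Suppose that $\lambda$ is not a half-integer, let $n\in\N$, and let $\kappa$ be as in Theorem \ref{thmC}. Put $r=\kappa$ if $\beta\ne0$ and $r=2\kappa$ if $\beta=0$. Then $W$ has the law of $X_n$ if and only if $\cS_{n,0}$ is a Stein operator for $W$ and $\E W^j=\E X_n^j$ for $1\le j\le r$.
\end{corollary}

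\begin{proof}
Necessity is clear. Conversely, by (\ref{MW}), $M_W-M_{X_n}=\phi^nR(\chi/\phi)$ for a polynomial $R$ of degree at most $\kappa$. The derivative of $\chi/\phi=I_\lambda(w)/K_\lambda(w)$ in $w$ is non-zero for $w>0$, since $I_\lambda$ and $K_\lambda$ are independent solutions of (\ref{bessel}). Hence $\chi/\phi-(\chi/\phi)(\beta)$ vanishes at $s=\beta$ to order $1$ if $\beta\ne0$, and to order $2$ if $\beta=0$. If $R\ne0$, then $M_W-M_{X_n}$ vanishes there to order at most $r$, which contradicts the moment conditions.
\end{proof}

\appendix

\section{Formulas for modified Bessel functions}

Apart from (\ref{gegen}), the following facts are in \cite[Chapter 10]{olver}. For $\nu\in\R$, the functions $I_\nu$ and $K_\nu=K_{-\nu}$ are linearly independent solutions of
\begin{equation}\label{bessel}
w^2y''+wy'-(w^2+\nu^2)y=0 ,
\end{equation}
and
\begin{equation}\label{Iser}
I_\nu(w)=\sum_{j=0}^\infty\frac{(w/2)^{\nu+2j}}{j!\,\Gamma(\nu+j+1)} .
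\end{equation}
For $\nu>0$, $w^\nu K_\nu(w)$ is bounded as $w\to0$ in $\re w\ge0$. For $\nu\in\Z$, we have $I_\nu=I_{-\nu}$ and
\begin{equation}\label{Klog}
K_\nu(w)=(-1)^{\nu+1}I_\nu(w)\log w+w^{-|\nu|}H_\nu(w^2),
\end{equation}
with $H_\nu$ entire. For $k\in\N_0$,
\begin{equation}\label{half}
K_{k+1/2}(w)=\sqrt{\frac\pi2}\,\frac{B_k(w)\e^{-w}}{w^{k+1/2}},\qquad B_k(w)=\sum_{j=0}^k\frac{(k+j)!}{2^j\,j!\,(k-j)!}\,w^{k-j}.
\end{equation}
Analytic continuation is governed by
\begin{equation}\label{cont}
K_\nu(w\e^{\pm\pi\ii})=\e^{\mp\nu\pi\ii}K_\nu(w)\mp\pi\ii\,I_\nu(w).
\end{equation}
As $|w|\to\infty$, uniformly in the stated sectors,
\begin{align}
K_\nu(w)&\sim\sqrt{\pi/(2w)}\,\e^{-w},&&|\arg w|\le\pi,\label{Kasy}\\
I_\nu(w)&\sim\e^{w}/\sqrt{2\pi w},&&|\arg w|\le\pi/4,\label{Iasy}\\
I_\nu(w)&=O\big(|w|^{-1/2}\e^{\re w}\big),&&|\arg w|\le\pi/2.\label{Ibound}
\end{align}
For $\nu>-1/2$, $0<v\le w$ and $\varpi=\sqrt{v^2+w^2-2vw\cos\tau}$, we have
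\begin{equation}\label{gegen}
\int_0^\pi\frac{K_\nu(\varpi)}{\varpi^\nu}\sin^{2\nu}\tau\,\dd\tau=2^\nu\sqrt\pi\,\Gamma\big(\nu+\tfrac12\big)\frac{I_\nu(v)}{v^\nu}\frac{K_\nu(w)}{w^\nu}.
\end{equation}
For $v<w$ this is the integrated form of Gegenbauer's addition theorem \cite[Section 11.41]{watson}. We use the case $v=w$, in which $\varpi=2w\sin(\tau/2)$. It follows by dominated convergence as $v\uparrow w$. Indeed, $\varpi\ge2v\sin(\tau/2)$, and as $\varpi\to0$ the function $\varpi^{-\nu}K_\nu(\varpi)$ is $O(\varpi^{-2\nu})$, $O(|\log\varpi|)$ or $O(1)$ according as $\nu>0$, $\nu=0$ or $\nu<0$.

\end{document}
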